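# Asymptotically Sharp Rates and Optimal Stepsizes of the Inertial Proximal Algorithm for Linearly Regular Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The inertial proximal algorithm of Zhang and Ma combines a reflection with a delayed self-adaptive stepsize, and it converges for every stepsize parameter $\delta\in(0,4)$. We ask which $\delta$ is best and what the delay costs. We consider split feasibility problems in Hilbert spaces that satisfy an error bound with constant $\kappa$, and we assume that the first stepsize is not too small. We show that the worst-case linear convergence factor is $1-(2\alpha+o(1))/(G\kappa^2)$ as $\kappa\to\infty$. Here $\alpha$ is the averaging parameter, and $G$ is an explicit function of $\delta$ and of a lower bound $\sigma$ on the inverse condition number of the adjoint operator. When nothing is known about the operator, $G$ is smallest at $\delta=2\sqrt5-2$. For $0<\sigma<1$, removing the delay and the growth cap strictly improves the best constant. The best parameter then becomes $\delta=2+2\sigma^2$, and no stepsize determined by the direction of the current residual has a smaller leading constant.

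**Keywords:** split feasibility problem; splitting algorithm; self-adaptive stepsize; linear regularity; worst-case rate

**MSC:** 47J25; 65K05; 65K10; 90C25

## 1. Introduction

Let $X_1,X_2$ be real Hilbert spaces, let $A:X_1\to X_2$ be a nonzero bounded linear operator, and let $C\subset X_1$ and $Q\subset X_2$ be closed convex sets. The split feasibility problem (SFP) [2] asks for a point of
$$S=\{p\in C: Ap\in Q\}. \tag{1}$$
It is the split variational inclusion problem for two normal cones. As usual, we put $F(p)=\frac12\|(I-P_Q)Ap\|^2$, so that $\nabla F(p)=A^*(I-P_Q)Ap$.

### 1.1. Related Algorithms

Byrne's CQ algorithm [3] follows a gradient step for $F$ by the projection $P_C$. López et al. [4] gave it a stepsize that does not involve $\|A\|$. Linearized Douglas–Rachford methods [5,6] replace the projection by an averaged reflection. For the SFP, the algorithm of Zhang and Ma [1, Corollary 2] is
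$$x_n=p_n+\theta_n(p_n-p_{n-1}),\quad y_n=x_n-\lambda_n\nabla F(x_n),\quad p_{n+1}=(1-\alpha)x_n+\alpha(2P_Cy_n-y_n), \tag{2}$$
with the delayed and capped stepsize
$$\lambda_{n+1}=\min\left\{\frac{\delta F(x_n)}{\|\nabla F(x_n)\|^2},\ \vartheta_n\lambda_n\right\}. \tag{3}$$
The first entry is omitted when $\nabla F(x_n)=0$. They prove weak convergence for $\alpha\in(0,1)$ and $\delta\in(0,4)$.

The method of Cholamjiak et al. [6], as stated in [1, (7)], is also of the form (2). It uses the current stepsize
$$\lambda_n=\frac{\delta F(x_n)}{\|\nabla F(x_n)\|^2}\qquad(\lambda_n=0\text{ if }\nabla F(x_n)=0). \tag{4}$$
Its parameters called $\delta$ and $\alpha$ equal $\delta/2$ and $2\alpha$ in our notation. The two methods therefore differ only in the delay and the cap.

Linear convergence of CQ algorithms under bounded linear regularity was proved by Wang et al. [7] and by Cegielski et al. [8]. For $A=I$, with a constant stepsize and no inertia, (2) is a generalized Douglas–Rachford iteration, whose linear convergence was studied by Dao and Phan [9]. In this two-set setting, Fält and Giselsson found optimal parameters and accelerated rates for subspaces [10]. They extended these to manifolds, and to convex sets with a finite identification property [11]. Further spectral and local results appear in [12,13]. We know of no sharp worst-case rate for (2) that covers a general operator, arbitrary convex sets and a self-adaptive stepsize.

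### 1.2. Motivation and Contributions

The theory in [1] allows any $\delta<4$, while the experiments there use $\delta=0.99$ and $\delta=0.9$. This raises two questions. Which $\delta$ should be used? Is (3) faster or slower than (4)?

We answer both in the worst-case sense. Let $\kappa$ be the constant of the error bound (T1) in Section 3, and suppose that $\|A^*r\|\ge\sigma\|A\|\|r\|$ for all $r$. The value $\sigma=0$ imposes no restriction. With $s_+=\max\{s,0\}$, put
$$\beta=\frac\delta4,\qquad t=\sqrt{(2\beta-1)_+},\qquad B=\frac1{1-\alpha}+\frac1{\beta(1-\beta)},$$
$$G=1-\sigma^2+\max\left\{\frac{1-\beta}{\beta},\ \frac{(t-\sigma)_+^2}{1-\beta}\right\}. \tag{5}$$
Write the worst-case convergence factor of (2)–(3), under the condition $\lambda_1\ge\delta/(2\|A\|^2)$, as $1-1/\mathcal N$. Our results are as follows.

- We prove that $\mathcal N\sim G\kappa^2/(2\alpha)$ as $\kappa\to\infty$. For all parameter values, $\mathcal N$ is within absolute constant factors of $(G\kappa^2+B)/\alpha$ (Theorem 2).
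- For $\sigma<1$, the constant $G$ has a unique minimizer $\delta^*$, and $\delta^*\ge2\sqrt5-2\approx2.47$ (Corollary 1).
- With both parameters tuned, $\mathcal N$ has order $\kappa+(1-\sigma^2)\kappa^2$ (Corollary 2). The self-adaptive CQ algorithm needs at least $\kappa^2/2$ for every $\sigma$.
- For $0<\sigma<1$, we also find the leading constant of rule (4). Its minimum $1-\sigma^2$ is smaller than the minimum of $G$. It is optimal among all stepsizes determined by the direction of the current residual (Theorems 3 and 4).

The upper bound comes from an estimate over a long block of iterations, which draws on three known ideas. Averaged Douglas–Rachford iterates are nearly feasible [14]. A last iterate can be controlled by using earlier iterates as comparison points [15]. Decay follows once the energy dissipated over a time window controls the state [16].

### 1.3. Organization

Section 2 contains algebraic estimates. Section 3 proves the upper bound, and Section 4 proves the matching lower bound. Section 5 determines the optimal stepsizes, and Section 6 evaluates the formulas. Sections 7 and 8 give conclusions and limitations.

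## 2. Preliminaries

**Lemma 1** ([17]). *If $C$ is a nonempty closed convex subset of a Hilbert space, then $\langle y-P_Cy,\,P_Cy-c\rangle\ge0$ for every $y$ and every $c\in C$.*

In the rest of this section, $\sigma^2I\preceq AA^*\preceq I$. With $\eta>0$ and $r\in X_2$ we associate
$$a=\eta A^*r,\qquad e=r-Aa,\qquad \phi=\eta\langle r,e\rangle=\eta\|r\|^2-\|a\|^2. \tag{6}$$

**Definition 1.** *Let $0<\varepsilon\le1-\beta$. The pair $(\eta,r)$ is $\varepsilon$-admissible if $\eta\ge\beta$ and $\eta\|A^*r\|^2\le(1-\varepsilon)\|r\|^2$.*

Such a pair satisfies
$$\phi\ge\varepsilon\eta\|r\|^2\ge\varepsilon\|a\|^2. \tag{7}$$
Put $t_\varepsilon=\sqrt{(1-2\varepsilon)_+}$ and
$$G_\varepsilon=1-\sigma^2+\max\left\{\frac{1-\beta}\beta,\ \frac{(t_\varepsilon-\sigma)_+^2}{\varepsilon}\right\}.$$
Then $G_\varepsilon\ge G$, and $G_\varepsilon\to G$ as $\varepsilon\to1-\beta$. We also use the model operator
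$$A_\sigma:\mathbb R^3\to\mathbb R^2,\qquad A_\sigma(s_0,s_1,s_2)=(s_1,\sigma s_2).$$

**Lemma 2.**

*(a) If $\|r\|=1$ and $u=1-\eta\|A^*r\|^2$, then $\phi=\eta u$ and*
$$\|e\|^2\le(1-\sigma^2)\phi+(1-\eta)(2u-1+\eta\sigma^2). \tag{8}$$
*Equality holds if $r$ is a combination of eigenvectors of $AA^*$ with eigenvalues $1$ and $\sigma^2$.*

*(b) Every $\varepsilon$-admissible pair satisfies $\|e\|^2\le G_\varepsilon\phi$.*

*(c) If $\sigma>0$ and $A=A_\sigma$, some $(1-\beta)$-admissible pair with $\|r\|=1$ satisfies $\|e\|^2=G\phi$. It can be chosen with $\eta=\beta$ or with $\eta\|A^*r\|^2=\beta$.*

**Proof.** (a) As in the proof of the Kantorovich inequality, $(I-AA^*)(AA^*-\sigma^2I)\succeq0$ gives
$$\|AA^*r\|^2\le(1+\sigma^2)\|A^*r\|^2-\sigma^2,$$
with equality in the stated case. Hence
$$\|e\|^2=2u-1+\eta^2\|AA^*r\|^2\le2u-1+\eta(1+\sigma^2)(1-u)-\eta^2\sigma^2.$$
The last expression equals the right side of (8).

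(b) We may assume that $\|r\|=1$. Then $\varepsilon\le u\le1-\eta\sigma^2$, and (8) reads
$$\frac{\|e\|^2}{\phi}-(1-\sigma^2)\le\Big(1-\frac1\eta\Big)\Big(\frac{1-\eta\sigma^2}{u}-2\Big). \tag{9}$$
If $\eta\le1$, the right side is at most $1/\eta-1\le(1-\beta)/\beta$. If $\eta>1$, it is at most
$$\frac1\varepsilon\Big(1-\frac1\eta\Big)(t_\varepsilon^2-\eta\sigma^2)=\frac1\varepsilon\Big(t_\varepsilon^2+\sigma^2-\frac{t_\varepsilon^2}\eta-\eta\sigma^2\Big).$$
This is nonpositive when $t_\varepsilon\le\sigma$, and it never exceeds $(t_\varepsilon-\sigma)^2/\varepsilon$.

(c) For $A_\sigma$, (9) is an equality. If the first entry of the maximum in (5) is the larger one, take $\eta=\beta$ and $r=(0,1)$. Otherwise $\sigma<t\le\beta$. In that case take $\eta=t/\sigma$ and a unit vector $r$ with $\|A^*r\|^2=\beta\sigma/t\in[\sigma^2,1]$. □

**Lemma 3.** *Let $(\eta,r)$ and $(\eta',r')$ be $\varepsilon$-admissible, with $\eta\le4\eta'$. Then, with primes marking the quantities (6) of the second pair,*
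$$\eta\langle r,e'\rangle\le\frac{21}{\varepsilon}\sqrt{(1-\beta)G\,\phi\phi'}.$$

**Proof.** Assume $r'\neq0$, since otherwise there is nothing to prove. Put $M=AA^*-\sigma^2I\succeq0$ and $\xi=1-\beta\sigma^2$. Admissibility gives
$$0\le1-\eta'\sigma^2\le\xi,\qquad \eta\langle r,Mr\rangle\le\xi\|r\|^2,\qquad\eta'\langle r',Mr'\rangle\le\xi\|r'\|^2.$$
We have $e'=(1-\eta'\sigma^2)r'-\eta'Mr'$. The Cauchy–Schwarz inequality for $M$ and (7) yield
$$\eta\langle r,e'\rangle\le\xi\big(\eta+\sqrt{\eta\eta'}\big)\|r\|\|r'\|\le\frac{3\xi}\varepsilon\sqrt{\phi\phi'}.$$
Finally, $1-t\le2(1-\beta)$, so
$$\xi\le(1-\beta)+2(1-\sigma)\le5(1-\beta)+2(t-\sigma)_+\le7\sqrt{(1-\beta)G}.\qquad\square$$

## 3. Linear Convergence

Fix $\kappa\ge1$ and $\sigma\in[0,1]$. We use the following assumptions.

**(T1)** $S\ne\emptyset$, and $\operatorname{dist}(c,S)\le\kappa\,\operatorname{dist}(Ac,Q)/\|A\|$ for all $c\in C$.

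**(T2)** $\|A^*r\|\ge\sigma\|A\|\|r\|$ for all $r\in X_2$.

**(T3)** $\lambda_1\ge\delta/(2\|A\|^2)$.

By Hoffman's bound [18], every solvable polyhedral SFP in finite dimensions satisfies (T1) for some $\kappa$. For a matrix of full row rank, (T2) holds with $\sigma=1/\operatorname{cond}(A)$. Condition (T3) can be met without knowing $\|A\|$: take $\lambda_1=\delta\|r\|^2/(2\|A^*r\|^2)$ for any $r$ with $A^*r\ne0$.

> **Algorithm 1** (Zhang and Ma [1], for the SFP).
>
> **Step 0:** Choose $p_0,p_1\in X_1$, $\alpha\in(0,1)$, $\delta\in(0,4)$ and $\lambda_1>0$. Choose $\theta_n\ge0$ and $\vartheta_n\ge1$ with $\sum\theta_n<\infty$ and $\sum(\vartheta_n-1)<\infty$. Put $n=1$.
>
> **Step 1:** Compute $x_n$, $y_n$ and $p_{n+1}$ from (2).
>
> **Step 2:** Compute $\lambda_{n+1}$ from (3), increase $n$ by one, and return to Step 1.

Replacing $(A,Q,\lambda_n)$ by $(A/\|A\|,Q/\|A\|,\|A\|^2\lambda_n)$ changes neither the iterates nor the assumptions. **In all proofs we therefore take $\|A\|=1$.** Put
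$$h=2\alpha,\quad\eta_n=\lambda_n/2,\quad q_n=P_QAx_n,\quad r_n=Ax_n-q_n,\quad c_n=P_Cy_n,\quad b_n=y_n-c_n.$$
Let $a_n,e_n,\phi_n$ be given by (6) for $(\eta_n,r_n)$, and set
$$v_n=a_n+b_n,\qquad\Phi_n=(1-\alpha)\|v_n\|^2+\phi_n.$$
Since $y_n=x_n-2a_n$, we have
$$p_{n+1}=x_n-hv_n,\qquad x_n-c_n=a_n+v_n,\qquad Ac_n-q_n=e_n-Av_n. \tag{10}$$

The next lemma is essentially [1, Lemma 12].

**Lemma 4.** *Under (T3), the numbers $\eta_n$ of Algorithm 1 satisfy $\eta_n\ge\beta$ and converge. For each $\varepsilon\in(0,1-\beta)$, the pair $(\eta_n,r_n)$ is $\varepsilon$-admissible for all large $n$.*

**Proof.** Rule (3) reads $\eta_{n+1}=\min\{\beta\|r_n\|^2/\|A^*r_n\|^2,\ \vartheta_n\eta_n\}$, so $\eta_n\ge\beta$ by induction. The sequence $\eta_n/\prod_{k<n}\vartheta_k$ is nonincreasing and the product converges, so $\eta_n$ converges. Finally, $\eta_n\|A^*r_n\|^2\le\beta(\eta_n/\eta_{n+1})\|r_n\|^2$ and $\eta_n/\eta_{n+1}\to1$. □

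**Lemma 5.** *For any stepsizes $\lambda_n\ge0$ in (2), and for all $c\in C$ and $q\in Q$,*
$$\|p_{n+1}-c\|^2\le\|x_n-c\|^2-2h\Phi_n+2h\eta_n\langle r_n,Ac-q\rangle. \tag{11}$$
*If $\phi_n\ge0$ and $p\in S$, then also $\|c_n-p\|\le\|x_n-p\|$.*

**Proof.** Lemma 1, applied to $Q$ and to $C$, gives
$$\langle a_n,x_n-c\rangle=\eta_n\langle r_n,\ r_n+(q_n-q)-(Ac-q)\rangle\ge\eta_n\|r_n\|^2-\eta_n\langle r_n,Ac-q\rangle,$$
$$\langle b_n,x_n-c\rangle\ge\langle b_n,x_n-c_n\rangle=\|v_n\|^2-\|a_n\|^2.$$
Add these and expand $\|x_n-hv_n-c\|^2$ to obtain (11).

With $(c,q)=(p,Ap)$, the first inequality gives $\|y_n-p\|^2\le\|x_n-p\|^2-4\phi_n$. The last claim follows because $P_C$ is nonexpansive. □

Applying (T1) to a single point $c_n$ would bring in the term $Av_n$ of (10), and would lead to $G+1/(1-\alpha)$ in place of $G$. We apply (T1) to a long average of the $c_n$ instead, because the $v_n$ then telescope. The main task is to show that the last iterate stays close to this average.

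**Proposition 1.** *Assume (T1) and $\|A\|=1$. Let $\{p_n\}$ be generated by (2), with any $\lambda_n\ge0$ and with $0\le\theta_n\to0$. Suppose that there are $\Gamma\ge1/B$ and $\mu\ge1$ such that, for all large $m$ and $n$,*
$$\beta(1-\beta)\|a_n\|^2\le\phi_n,\qquad\|e_n\|^2\le\Gamma\phi_n,\qquad\eta_n\langle r_n,e_m\rangle\le\mu\sqrt{B\Gamma\phi_n\phi_m}. \tag{12}$$
*Then $p_n$ converges strongly to some $p^*\in S$, and $\rho=\limsup\|p_n-p^*\|^{1/n}<1$. For every $\tau\in(0,1)$,*
$$\frac{2\alpha}{1-\rho}\le2+\frac{\max\{\Gamma\kappa^2,\ (800\mu)^2\tau^{-6}B\}}{(1-\tau)^2}. \tag{13}$$

**Proof.** Condition (T1) remains true when $\kappa$ is increased, so we may assume that the maximum in (13) equals $\Gamma\kappa^2$. Put
$$\omega=\sqrt{\frac B{\Gamma\kappa^2}}\le\frac{\tau^3}{800\mu},\qquad\nu=\frac{(1-\tau)^2}{\Gamma\kappa^2},\qquad L=\Big\lceil\frac{8\kappa}{h\tau}\Big\rceil,\qquad H=hL.$$
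Then $8\kappa/\tau\le H\le10\kappa/\tau$. Let $w_n=x_{n+1}-p_{n+1}$ be the inertial term.

Consider $L$ consecutive steps on which (12) holds, and relabel them $0,\dots,L-1$. A bar denotes the mean over these indices. Put $W=\sum_{n<L}\|w_n\|$. Steps 1–4 prove the implication
$$D\ge\operatorname{dist}(x_0,S)+W,\quad W\le\frac{\tau^2D}{128}\quad\Longrightarrow\quad\operatorname{dist}(x_L,S)\le\exp(-H\nu)D. \tag{14}$$

*Step 1: decrease of the distance.* Let $p=P_Sx_0$ and $D_n=\|x_0-p\|+\sum_{k<n}\|w_k\|\le D$. Apply Lemma 5 with $(c,q)=(p,Ap)$. By induction, $\|x_n-p\|\le D_n$ for $n\le L$, and $\|p_{n+1}-p\|\le D_n$ and $\|c_n-p\|\le D_n$ for $n<L$. Moreover,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2h\Phi_n+D_{n+1}^2-D_n^2.$$
Summation gives
$$\operatorname{dist}(x_L,S)^2\le D^2-2H\bar\Phi. \tag{15}$$
By (10), for $n<L$ we also have
$$\Big\|h\sum_{m\le n}v_m\Big\|=\Big\|x_0-x_{n+1}+\sum_{m\le n}w_m\Big\|\le2D. \tag{16}$$

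*Step 2: the average is close to $S$.* By convexity, $\bar c\in C$ and $\bar q\in Q$. From (T1), (10), (12) and (16),
$$\operatorname{dist}(\bar c,S)\le\kappa\|\bar e-A\bar v\|\le\kappa\sqrt{\Gamma\bar\Phi}+\frac{2\kappa D}H\le\kappa\sqrt{\Gamma\bar\Phi}+\frac{\tau D}4. \tag{17}$$

*Step 3: the last iterate is close to the average.* For $m\le n<L$, use (11) with $(c,q)=(c_m,q_m)$. Since $Ac_m-q_m=e_m-Av_m$ and $\|x_{n+1}-c_m\|\le2D$, we obtain
$$\|x_{n+1}-c_m\|^2\le\|x_n-c_m\|^2-2h\langle a_n,v_m\rangle+2h\eta_n\langle r_n,e_m\rangle+4D\|w_n\|.$$
Sum over $n=m,\dots,L-1$, average over $m$, and use the convexity of the squared norm:
$$\begin{aligned}\|x_L-\bar c\|^2\le{}&\frac1L\sum_m\|a_m+v_m\|^2-\frac2L\sum_n\Big\langle a_n,\ h\sum_{m\le n}v_m\Big\rangle\\&+\frac{2h}L\sum_n\sum_{m\le n}\eta_n\langle r_n,e_m\rangle+4DW.\end{aligned}$$
The Cauchy–Schwarz inequality and (12) give $(\|a_m\|+\|v_m\|)^2\le B\Phi_m$. Also $\sum_n\sum_{m\le n}\sqrt{\phi_n\phi_m}\le L^2\bar\Phi$. Together with (12) and (16), these bounds give
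$$\|x_L-\bar c\|^2\le B\bar\Phi+4D\sqrt{B\bar\Phi}+2\mu H\sqrt{B\Gamma}\,\bar\Phi+4DW. \tag{18}$$

*Step 4: proof of (14).* If $\bar\Phi\ge\nu D^2$, then (15) proves the claim. Suppose that $\bar\Phi<\nu D^2$. Then (17) gives $\operatorname{dist}(\bar c,S)\le(1-3\tau/4)D$, and (18) gives
$$\|x_L-\bar c\|^2\le\Big(\omega^2+4\omega+\frac{20\mu\omega}\tau+\frac{\tau^2}{32}\Big)D^2\le\Big(\frac{25\mu\omega}\tau+\frac{\tau^2}{32}\Big)D^2\le\frac{\tau^2D^2}{16}.$$
Thus $\operatorname{dist}(x_L,S)\le(1-\tau/2)D$. This proves (14), because
$$H\nu\le\frac{10}{\tau\Gamma\kappa}=\frac{10\,\omega}{\tau\sqrt{B\Gamma}}\le\frac\tau2.$$

*Step 5: the inertial terms.* Return to the original indices, and put $E_n=\operatorname{dist}(x_n,S)+\|w_{n-1}\|$. For large $n$, (11) gives $\|p_{n+1}-P_Sx_n\|\le\operatorname{dist}(x_n,S)$. Consequently,
$$\|p_{n+1}-p_n\|\le2E_n,\qquad\|w_n\|\le2\theta_{n+1}E_n,\qquad E_{n+1}\le(1+4\theta_{n+1})E_n.$$
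Since $L$ is fixed, there are $\gamma_n\to0$ with $\sum_{k=n}^{n+L-1}\|w_k\|\le\gamma_nE_n$. For large $n$, (14) applies with $D=(1+\gamma_n)E_n$ and yields
$$E_{n+L}\le\big((1+\gamma_n)\exp(-H\nu)+\gamma_n\big)E_n.$$
Hence $\limsup E_n^{1/n}\le\exp(-h\nu)$.

We have $\|p_{n+1}-p_n\|\le2E_n$ and $\operatorname{dist}(p_n,S)\le E_n$. Therefore $p_n$ converges to a point of $S$, and $\rho\le\exp(-h\nu)\le1/(1+h\nu)$. It follows that $h/(1-\rho)\le h+1/\nu$, which gives (13). □

**Theorem 1.** *Assume (T1)–(T3). Then the sequence generated by Algorithm 1 converges strongly and R-linearly to a point of $S$. Its convergence factor satisfies (13) with $\Gamma=G$ and $\mu=42$.*

**Proof.** Take $\varepsilon$ with $\max\{\beta,\frac12\}(1-\beta)\le\varepsilon<1-\beta$, and put $\Gamma=G_\varepsilon\ge(1-\beta)/\beta\ge1/B$. By Lemma 4, for all large $m$ and $n$ the pairs are $\varepsilon$-admissible and $\eta_n\le4\eta_m$. The three inequalities in (12), with $\mu=42$, follow from (7), Lemma 2(b) and Lemma 3, respectively. Apply Proposition 1 and let $\varepsilon\to1-\beta$. □

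**Remark 1.** The error bound is used only at averages of the points $c_n$, and these are bounded by [1, Theorem 1]. Theorem 1 therefore also holds under bounded linear regularity, with $\kappa$ the constant on a ball that contains the $c_n$.

## 4. Sharpness

Fix $\alpha,\delta,\lambda_1,\{\vartheta_n\},\kappa$ and $\sigma$. Define
$$\rho^*=\sup\ \limsup_{n\to\infty}\operatorname{dist}(p_n,S)^{1/n},\qquad\mathcal N=\frac1{1-\rho^*}.$$
The supremum is over all problems satisfying (T1)–(T3), all starting points, and all inertial sequences allowed in Algorithm 1. Since $\|A\|$ varies over this class, the normalized value $\eta_1$ can be any number in $[\beta,\infty)$. All examples below have $\theta_n=0$.

**Lemma 6.** *Let $\|A\|=1$, $\ker A\ne\{0\}$ and $Q=\{0\}$. Let $\eta>0$, let $r=A\hat x$ be a unit vector, and define $a,e,\phi$ by (6). Suppose that $\zeta<\frac12$ and $R$ satisfy*
$$R\ge\|\hat x\|,\qquad\zeta(1-\zeta)R^2=\phi,\qquad(1-2\zeta)R\le\kappa\|e-\zeta r\|. \tag{19}$$
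*Then there are a line $C$ and a point $x$ with $Ax=r$ such that (T1) holds and $S=\{0\}$. Moreover, (2) with $\theta_n=0$, $\lambda_n=2\eta$ and $p_1=x$ gives $p_n=(1-h\zeta)^{n-1}x$.*

**Proof.** Choose $x\in\hat x+\ker A$ with $\|x\|=R$, and put
$$c=(1-\zeta)x-a,\qquad b=\zeta x-a,\qquad C=\mathbb Rc.$$
Since $\langle a,x\rangle=\eta$, we have $\langle b,c\rangle=\zeta(1-\zeta)R^2-\phi=0$. Also $b+c=x-2a$, so $P_C(x-2a)=c$. By (10), one step maps $x$ to $x-h(a+b)=(1-h\zeta)x$. This step is a linear map, which gives the formula for $p_n$.

Finally, $Ac=e-\zeta r\neq0$, and $\|c\|\le\|c-b\|=(1-2\zeta)R\le\kappa\|Ac\|$. Thus $S=\{0\}$ and (T1) holds. □

**Theorem 2.** *For each $\tau\in(0,1)$ there is a constant $K_\tau$, depending only on $\tau$, such that*
$$\big|2\alpha\mathcal N-G\kappa^2\big|\le\tau G\kappa^2+K_\tau B\qquad\text{and}\qquad2\alpha\mathcal N\ge\frac B4. \tag{20}$$
*In particular, $\mathcal N$ lies between two positive absolute multiples of $(G\kappa^2+B)/\alpha$. When the other parameters are fixed,*
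$$\rho^*=1-\frac{2\alpha+o(1)}{G\kappa^2}\qquad(\kappa\to\infty).$$

**Proof.** The upper bound is Theorem 1, applied with $\tau/5$. It remains to prove the lower bounds.

*Step 1: scalar problems.* Take $X_1=X_2=\mathbb R$, $A=1$ and $\eta_1=\beta$. The choices
$$(C,Q)=(\{0\},\mathbb R),\qquad(\mathbb R,\{0\}),\qquad(\{0\},\{0\})$$
satisfy (T1)–(T3). Each step multiplies $p_n$ by $1-h$, by $1-h\beta$ and by $1-h(1-\beta)$, respectively. Hence $h\mathcal N$ is at least each of
$$1,\qquad\frac\alpha{1-\alpha},\qquad\frac1\beta,\qquad\frac1{1-\beta}.$$
These four numbers add up to $B$, so $h\mathcal N\ge B/4$.

To finish, it suffices to prove that for $0<\tau<1/5$,
$$h\mathcal N\ge(1-5\tau)G\kappa^2-4B/\tau^2. \tag{21}$$

*Step 2: moving $\sigma$ away from zero.* Write $G(\sigma)$ for (5), which is nonincreasing in $\sigma$. Put $\sigma'=\max\{\sigma,\tau\}$ and $G'=G(\sigma')$. We have $G(0)\ge\max\{1,t/(1-\beta)\}$, and so
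$$G(0)-G(\tau)\le\tau^2+\frac{2\tau t}{1-\beta}\le3\tau G(0).$$
Thus $G'\ge(1-3\tau)G$. We may assume that $G'\kappa^2\ge4B/\tau^2$, since otherwise the right side of (21) is negative.

*Step 3: a slow line.* Let $A=A_{\sigma'}$, which satisfies (T2). Let $(\eta,r)$ be the pair of Lemma 2(c). Then $r=A\hat x$ with $\|\hat x\|\le1/\tau$, and
$$\|e\|^2=G'\phi,\qquad\phi\ge\beta(1-\beta),\qquad\|e\|\ge\langle r,e\rangle\ge1-\beta.$$
Define
$$\zeta=\frac1{(1-\tau)^2G'\kappa^2}\le\tau^2\beta(1-\beta),\qquad R^2=\frac\phi{\zeta(1-\zeta)}\ge\frac1{\tau^2}.$$
Since $\zeta\le\tau\|e\|$,
$$(1-2\zeta)^2R^2\le\frac\phi\zeta=(1-\tau)^2\kappa^2\|e\|^2\le\kappa^2\|e-\zeta r\|^2.$$
So (19) holds, and Lemma 6 provides $C$ and $x$. We now show that $\rho^*\ge1-h\zeta$. This gives $h\mathcal N\ge1/\zeta\ge(1-5\tau)G\kappa^2$, and hence (21).

If $\eta\|A^*r\|^2=\beta$, start from $x$ with $\eta_1=\eta$. Rule (3) then keeps $\eta_n=\eta$, and the claim follows from Lemma 6.

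*Step 4: the case $\eta=\beta$.* Here we must prevent the factors $\vartheta_n$ from increasing the stepsize appreciably. Let $T$ be the matrix of one step with $\eta=\beta$. Choose $\varrho\in(0,1-h\zeta)$ different from the moduli of its eigenvalues. Split $\mathbb R^3=U_+\oplus U_-$ into the $T$-invariant subspaces belonging to the eigenvalues of modulus above and below $\varrho$. Then $x\in U_+$.

Choose norms on these subspaces such that $|Tz_+|>\varrho|z_+|$ and $|Tz_-|<\varrho|z_-|$ for nonzero $z_\pm\in U_\pm$. Every matrix close enough to $T$ preserves the cone $\{|z_-|\le|z_+|\}$ and multiplies $|z_+|$ on that cone by at least $\varrho$. Hence there is $\beta'>\beta$ such that the orbit of $x$ has convergence factor at least $\varrho$ whenever all $\eta_n$ lie in $[\beta,\beta']$.

Because $h<2$, at least one of the last two scalar problems of Step 1 has a nonzero multiplier. Form the product of that problem with the present one. The product satisfies (T1) and (T2), and its only solution is $0$. Start from $(sx,1)$ with $\eta_1=\beta$. For $s=0$, every residual is nonzero and every $\eta_n$ equals $\beta$.

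Choose $n_0$ with $\prod_{k\ge n_0}\vartheta_k\le\sqrt{\beta'/\beta}$. By continuity, for small $s>0$ we have $\eta_n\le\sqrt{\beta\beta'}$ for all $n\le n_0$. The cap in (3) and Lemma 4 then give $\eta_n\in[\beta,\beta']$ for all $n$. Thus $\rho^*\ge\varrho$. Letting $\varrho\to1-h\zeta$ completes the proof. □

## 5. Theoretical Application

### 5.1. The Best Parameters of Algorithm 1

**Corollary 1.** *Let $0\le\sigma<1$. The leading constant $G$ has a unique minimizer $\delta^*=4\beta^*$ in $(0,4)$, determined by*
$$\sqrt{2\beta^*-1}-\frac{1-\beta^*}{\sqrt{\beta^*}}=\sigma. \tag{22}$$
*The minimum is $1/\beta^*-\sigma^2$. The minimizer increases with $\sigma$. For $\sigma=0$ it equals $2\sqrt5-2$, and the minimum equals $(1+\sqrt5)/2$.*

**Proof.** The first entry of the maximum in (5) decreases strictly from $\infty$ to $0$ as $\beta$ increases. The second vanishes up to $\beta=(1+\sigma^2)/2$ and then increases strictly to $\infty$. The maximum is therefore smallest where the two entries agree, which is (22). The left side of (22) is increasing, and it vanishes when $\beta^2+\beta-1=0$. □

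**Corollary 2.** *For all $\kappa\ge1$ and $\sigma\in[0,1]$, the quantity $\inf_{\alpha,\delta}\mathcal N$ lies between two positive absolute multiples of*
$$\kappa+(1-\sigma^2)\kappa^2.$$
*This order is attained at $\alpha=\frac12$ and $\delta=4-2\max\{1-\sigma^2,1/\kappa\}$.*

**Proof.** For all parameters,
$$G\kappa^2+B\ge(1-\sigma^2)\kappa^2+(1-\beta)\kappa^2+\frac1{1-\beta}\ge(1-\sigma^2)\kappa^2+2\kappa.$$
For the stated parameters, $\beta\ge\frac12$ and $t\le\sigma$. Hence $G\le2(1-\sigma^2)+1/\kappa$ and $B\le2+4\kappa$. Now apply Theorem 2. □

**Remark 2.** This gain is due to the reflection. Let $A(s_0,s_1)=s_1$, so that $\sigma=1$. Let $Q=\{0\}$, and let $C$ be spanned by a unit vector $c$ with $Ac=1/\kappa$. The CQ step $p_{n+1}=P_C(p_n-\lambda_n\nabla F(p_n))$ with rule (4) multiplies $c$ by $1-\delta/(2\kappa^2)$. Its analogue of $\mathcal N$ is therefore at least $\kappa^2/2$, for every $\delta\in(0,4)$ and every $\sigma$.

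### 5.2. The Stepsize Without Delay

Let $\widehat{\mathcal N}$ be defined like $\mathcal N$, with rule (4) in place of (3) and without (T3).

**Theorem 3.** *Let $0<\sigma<1$, $\alpha\in(0,1)$ and $\delta\in(0,4)$. Then*
$$\lim_{\kappa\to\infty}\frac{2\alpha\widehat{\mathcal N}}{\kappa^2}=\widehat G:=\begin{cases}1-\sigma^2+\dfrac{(t-\sigma)^2}{1-\beta},&t\ge\beta\sigma,\\[2mm]\dfrac{1-\beta}\beta,&t<\beta\sigma.\end{cases}$$
*The unique minimizer of $\widehat G$ is $\delta=2+2\sigma^2$, and the minimum is $1-\sigma^2$.*

**Proof.** If $r_n=0$, then $a_n$, $e_n$ and $\phi_n$ vanish. Otherwise $\eta_n\in[\beta,\beta/\sigma^2]$ and $\phi_n=(1-\beta)\eta_n\|r_n\|^2$. By (9) with $u=1-\beta$,
$$\frac{\|e_n\|^2}{\phi_n}\le1-\sigma^2+\frac{\psi(\eta_n)}{1-\beta},\qquad\psi(\eta)=\Big(1-\frac1\eta\Big)(2\beta-1-\eta\sigma^2).$$
We have $\psi'(\eta)=(2\beta-1)/\eta^2-\sigma^2$. The maximum of $\psi$ on $[\beta,\beta/\sigma^2]$ is therefore attained at $\hat\eta=\max\{\beta,t/\sigma\}$. Substituting this value gives $\|e_n\|^2\le\widehat G\phi_n$, and comparing with $\eta=\beta$ gives $\widehat G\ge(1-\beta)/\beta\ge1/B$. Also,
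$$\eta_n\langle r_n,e_m\rangle\le\eta_n\|r_n\|\|e_m\|\le\sigma^{-1}\sqrt{B\widehat G\phi_n\phi_m}.$$
Together with (7), this verifies (12) for $\Gamma=\widehat G$ and $\mu=1/\sigma$. Proposition 1 gives the upper bound.

For the lower bound, take $A=A_\sigma$, $\eta=\hat\eta$ and a unit vector $r$ with $\hat\eta\|A^*r\|^2=\beta$. Then $\|e\|^2=\widehat G\phi$ by Lemma 2(a). For $\tau<\min\{\sigma,1/5\}$ and large $\kappa$, Step 3 of the proof of Theorem 2 applies with $\widehat G$ in place of $G'$. Rule (4) gives $\eta_n=\hat\eta$ along the resulting orbit. Hence $2\alpha\widehat{\mathcal N}\ge(1-\tau)^2\widehat G\kappa^2$, and we let $\tau\to0$.

Finally, if $t<\beta\sigma$, then $2\beta-1<\beta\sigma^2$. In that case $\psi(\beta)>0$ and $\widehat G>1-\sigma^2$. If $t\ge\beta\sigma$, then $\widehat G\ge1-\sigma^2$, with equality exactly when $t=\sigma$. □

**Remark 3.** The cost of the delay and the cap is the ratio
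$$\frac{\min_\delta G}{\min_\delta\widehat G}=1+\frac{1-\beta^*}{\beta^*(1-\sigma^2)}>1,$$
which is the same for every allowed sequence $\{\vartheta_n\}$. It tends to $(1+\sqrt5)/2$ as $\sigma\to0$. It tends to $5/4$ as $\sigma\to1$, because (22) then gives $1-\sigma\sim2(1-\beta^*)$.

The next theorem shows that the constant $1-\sigma^2$ cannot be improved by any rule that uses only the direction of the current residual. This class contains (4) and all constant stepsizes.

**Theorem 4.** *Let $A$ be a matrix of full row rank with more columns than rows, and let $\sigma=1/\operatorname{cond}(A)<1$. Fix $\alpha\in(0,1)$. For each $\kappa$, let $\Psi_\kappa:X_2\setminus\{0\}\to(0,\infty)$ be constant on rays; it may depend on $A$ and $\alpha$. Consider (2) with $\theta_n=0$ and $\lambda_n=\Psi_\kappa(r_n)$. For all large $\kappa$, there are sets $C,Q$ satisfying (T1) and a point $p_1\notin S$ such that*
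$$\operatorname{dist}(p_n,S)=\varrho_\kappa^{\,n-1}\operatorname{dist}(p_1,S),\qquad\varrho_\kappa\ge1-\frac{2\alpha+o(1)}{(1-\sigma^2)\kappa^2}.$$

**Proof.** Let $r$ be the normalized sum of unit eigenvectors of $AA^*$ for the eigenvalues $1$ and $\sigma^2$. Write $r=A\hat x$, and put $\eta=\Psi_\kappa(r)/2$. By Lemma 2(a),
$$\|e\|^2=(1-\sigma^2)\phi+(1-\eta)^2\ge(1-\sigma^2)\phi.$$
The vectors $r$ and $AA^*r$ are linearly independent. Hence $\|e\|\ge k\max\{1,\eta\}$, with $k>0$ depending only on $A$. In particular, $|\phi|\le\eta\|e\|\le\|e\|^2/k$.

Put $R=(\kappa-1)\|e\|$. Then $R\to\infty$ and $\phi/R^2=O(\kappa^{-2})$, uniformly in $\eta$. For large $\kappa$, the equation $\zeta(1-\zeta)=\phi/R^2$ has a root $\zeta=O(\kappa^{-2})$, which may be negative. Since $\kappa\zeta\to0$ and $\|e\|\ge k$, all conditions in (19) hold for large $\kappa$.

The residuals along the orbit of Lemma 6 are positive multiples of $r$, so the rule produces exactly this orbit. Thus $\varrho_\kappa=1-2\alpha\zeta$. The claim follows from
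$$\zeta(1-\zeta)\le\frac1{(1-\sigma^2)(\kappa-1)^2}.\qquad\square$$

## 6. Numerical Illustration

Table 1 evaluates the formulas above; it does not report runs of the algorithms. For large $\kappa$, the worst-case asymptotic number of iterations per digit of accuracy is proportional to $G$ or $\widehat G$.

**Table 1.** Optimal parameters and leading constants.

| $\sigma$ | $G$ at $\delta=0.9$ | Best $\delta$, rule (3) | $\min G$ | Best $\delta$, rule (4) | $\min\widehat G$ |
|---|---|---|---|---|---|
| 0.10 | 4.434 | 2.584 | 1.538 | 2.020 | 0.990 |
| 0.35 | 4.322 | 2.903 | 1.255 | 2.245 | 0.878 |
| 0.60 | 4.084 | 3.278 | 0.860 | 2.720 | 0.640 |
| 0.90 | 3.634 | 3.805 | 0.241 | 3.620 | 0.190 |

**Example 1.** Let $C$ be an $\ell^1$ ball, let $Q$ be a point, and suppose that $S\ne\emptyset$. Then (T1) holds for some $\kappa$. If $A$ is a large Gaussian matrix whose ratio of rows to columns tends to $y\in(0,1)$, then $1/\operatorname{cond}(A)\to(1-\sqrt y)/(1+\sqrt y)$ almost surely [19].

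The matrices in [1, Example 2] have $y=15/64$, so $\sigma\approx0.35$. For this value, replacing $\delta=0.9$ by $\delta\approx2.9$ divides the worst-case leading constant by about $3.4$. This comparison concerns the exact projection $P_C$, whereas the experiment in [1] uses a subgradient projection.

## 7. Conclusions

For linearly regular split feasibility problems, under (T3), we have determined the worst-case rate of the Zhang–Ma algorithm up to absolute constants, and exactly to leading order as $\kappa\to\infty$. To that order, arbitrary convex sets in Hilbert space are no worse than subspace problems in dimension at most four. For $\sigma<1$, the parameter that minimizes the leading constant is at least $2\sqrt5-2$. For $0<\sigma<1$, the optimally tuned current stepsize has a strictly smaller leading constant than the optimally tuned delayed one.

## 8. Discussion

The results concern the SFP and do not extend unchanged to general inclusions. In the example of Remark 2, replace the normal cone of $C$ by the maximal monotone operator $I-P_C$, which has the same zeros. Its reflected resolvent with parameter $1$ is $P_C$. The algorithm then becomes a damped CQ method with factor $|1-\alpha\delta/(2\kappa^2)|$, and the gain in Corollary 2 is lost.

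Our rates are asymptotic in $n$ and worst-case over problems, so they do not rank the two stepsizes on an individual instance. The constants $K_\tau$ are large and have not been optimized. We have not determined the exact factor for finite $\kappa$, or the leading constant of rule (4) for $\sigma=0$.
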